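# Deterministic quasi-polynomial-time algorithms for probabilistic solutions of affinely parameter-dependent linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

A deterministic method is presented for computing probabilistic solutions of parameter-dependent linear matrix inequalities. The inequality, of size $m$, is assumed to be affine in $p$ parameters. The parameters are independent, lie in $[-1,1]$, and have mean zero and densities bounded by a constant. An explicit grid of $\exp \mathrm{O}(\ln^{5/2}(2mp/\epsilon))$ vertices of the parameter box is shown to have the following property: every such inequality that holds on the grid holds with probability greater than $1-\epsilon$. No margin is required and the box is not enlarged. The grid gives a quasi-polynomial-time algorithm that either returns a probabilistic solution or detects approximate infeasibility, and that never errs. The method extends to optimization and to inequalities that are affine in each of a fixed number of parameter groups. Extending it to all quadratic dependence, or to distributions without a density, is shown to be at least as hard as basic derandomization problems of complexity theory.

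Keywords: parameter-dependent linear matrix inequalities, probabilistic solutions, derandomization, gridding, orthogonal arrays, computational complexity.

## 1. Introduction

Robust control design often asks for a variable that satisfies a linear matrix inequality (LMI) for every parameter value in a box. Even if the dependence on the parameter is affine, checking a given candidate is NP-hard [18]. Testing the vertices is exact, but a box of dimension $p$ has $2^p$ of them. The matrix cube relaxation of Ben-Tal and Nemirovski [4] is tractable, but it may reject a solvable problem.

Randomized algorithms [21, 8, 15, 7] avoid both drawbacks. In particular, Oishi [20] gave algorithms that stop after polynomially many iterations. They either detect that the problem is approximately infeasible or return a candidate that, with high confidence, is violated with probability less than $\epsilon$. He contrasted their complexity with the exponential dependence on $p$ that is usual for deterministic algorithms. Two probabilities appear in this guarantee. The violation probability describes the plant. The confidence describes the algorithm, and an unlucky run can return a wrong answer. This paper asks whether the second probability can be removed without a return to exponential complexity or to conservatism.

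The first contribution is an affirmative answer for affine dependence on independent, mean-zero parameters with bounded densities. We show that an LMI that holds on an orthogonal array of polylogarithmic strength holds with probability greater than $1-\epsilon$. The array is explicit, consists of vertices of the box, and does not depend on the coefficients of the LMI. Scanning it in place of random sampling gives the guarantee of [20] with certainty, in quasi-polynomial time.

The second contribution concerns the reach of this answer. We extend it to nonlinear dependence that is affine in each of a fixed number of parameter groups. We then show that an extension to all quadratic dependence would derandomize symbolic determinant identity testing. Likewise, dropping the density assumption would derandomize a basic problem on Boolean formulas. We do not obtain a polynomial bound, and our constants are too large for direct practical use.

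The closest deterministic results are the safe approximations of chance-constrained LMIs by Ben-Tal and Nemirovski [5] and So [22]. They have polynomial size, but they can be infeasible when a robust solution exists. Statistical learning theory [9] implies that a random grid of polynomial size is valid with high confidence, but it does not exhibit one. Pseudorandom generators are known on the discrete cube for polytopes [19] and for positive spectrahedra under regularity conditions [2]. They give two-sided estimates, whereas our estimate is one-sided and puts no condition on the coefficient matrices. Wang *et al.* [24] derandomized matrix concentration inequalities based on free probability. Their guarantees compare the matrix with a free model and thus involve an error term.

Section 2 states the problem and Section 3 explains why gridding is difficult. Section 4 gives the grid and the main theorem. Sections 5 and 6 apply it to feasibility and optimization. Section 7 treats nonlinear dependence and the role of the density, Section 8 gives an example, and Section 9 concludes. The proofs are in the appendices.

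We write $\ln$ for the natural logarithm, $\mathrm{vol}$ for the volume, and $\mathrm{E}$ for the expectation. For a symmetric matrix $A$, the maximum eigenvalue is $\overline{\lambda}[A]$, and $A\prec O$ means negative definiteness. The symbol $\|\cdot\|$ denotes the Euclidean or Hilbert norm of a vector and the induced norm of an operator. The Frobenius norm is $\|\cdot\|_{\mathrm F}$.

## 2. Problem

Let $V(\boldsymbol x,\boldsymbol\theta)$ be a real symmetric $m\times m$ matrix that is affine in a variable $\boldsymbol x\in\mathbb R^n$ and depends on a parameter $\boldsymbol\theta\in\Theta:=[-1,1]^p$.

**Problem 1.** Find $\boldsymbol x$ such that $V(\boldsymbol x,\boldsymbol\theta)\prec O$ holds throughout $\Theta$. □

We use the terminology of [20]. Such an $\boldsymbol x$ is a *deterministic solution*, and $S$ is the set of all of them. Given a probability measure $P$ on $\Theta$ and $0<\epsilon<1$, an $\boldsymbol x$ is a *probabilistic solution* if
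$$P\{\boldsymbol\theta\in\Theta: V(\boldsymbol x,\boldsymbol\theta)\prec O\}>1-\epsilon .$$

Our main results use two assumptions.

**Assumption 2.** For each $\boldsymbol x$, the matrix $V(\boldsymbol x,\boldsymbol\theta)$ is affine in $\boldsymbol\theta$. □

**Assumption 3.** Under $P$, the components $\theta_1,\dots,\theta_p$ are independent. Each has mean zero and a density bounded above by $b$. □

Necessarily $b\ge 1/2$, and the uniform distribution has $b=1/2$. Nothing is assumed on the rank, sparsity, or magnitude of the coefficient matrices.

## 3. Gridding and its difficulties

We seek a small grid $G\subseteq\Theta$ such that every $\boldsymbol x$ satisfying the LMI on $G$ is a probabilistic solution. Since $G$ lies in $\Theta$, it excludes no deterministic solution. There are two difficulties.

First, convexity in $\boldsymbol\theta$ is not enough. The following fact is known in sharper forms [12], and Appendix A gives a short proof.

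**Proposition 4.** *Let $P$ be uniform. For any $N$ points of $\Theta$, there is an LMI, affine in $\boldsymbol\theta$, that holds at these points but holds with probability less than $(N+1)\mathrm e^{-p/72}$.*

A subexponential grid must therefore exploit a bound on the size $m$.

Second, the standard way to exploit $m$ needs a margin. Normalize the LMI as $I+X(\boldsymbol\theta)\succ O$ with $X$ linear. Suppose that it holds on a symmetric grid that reproduces the moments of a random vertex up to order $2r$. By convexity, $\mathrm E\operatorname{tr}X(\boldsymbol\theta)^{2r}\le m$, and hence
$$P\{\|X(\boldsymbol\theta)\|\ge 1+\kappa\}\le m(1+\kappa)^{-2r}.$$
This concerns the shrunken parameter $\boldsymbol\theta/(1+\kappa)$. It says nothing at $\kappa=0$, and it is useful only if $r$ is at least of order $1/\kappa$. Making $\kappa$ as small as $\epsilon$ is thus expensive. Theorem 14 (b) below indicates that this difficulty is real, and that the density of $P$ has to be used to overcome it.

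## 4. A grid with a guarantee

This section contains the main result. A finite list $G$ of vertices $\boldsymbol s\in\{-1,1\}^p$, possibly with repetitions, is an *orthogonal array of strength $t$* if, on every set of at most $t$ coordinates, all sign patterns occur equally often. Define
$$L:=\ln\frac{24\,b\,m\,p}{\epsilon},\qquad r:=\big\lceil \sqrt{32b}\;L^{3/2}\big\rceil .\tag{1}$$

An array of strength $2r+1$ is obtained by a standard construction (see, *e.g.*, [1]). Let $q$ be the least power of two with $q>p$. Choose distinct elements $\alpha_1,\dots,\alpha_p$ of the field $\mathbb F_q$ and a nonzero $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\mathbb F_2$. For each polynomial $f$ over $\mathbb F_q$ of degree at most $2r$, list the vertex with
$$s_i=(-1)^{\pi(f(\alpha_i))},\qquad i=1,\dots,p.\tag{2}$$
By Lagrange interpolation, this list has strength $2r+1$. Its length is at most $(2p)^{2r+1}$, which for fixed $b$ is
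$$\exp\mathrm O\big(\ln(2p)\,\ln^{3/2}(2mp/\epsilon)\big).\tag{3}$$
The vertices can be generated one at a time, each in time polynomial in $p$ and $r$.

**Theorem 5.** *Suppose that Assumptions 2 and 3 hold. Let $G$ be any orthogonal array of strength $2r+1$, with $r$ as in (1). If $V(\boldsymbol x,\boldsymbol s)\prec O$ for all $\boldsymbol s\in G$, then*
$$P\{\boldsymbol\theta\in\Theta:V(\boldsymbol x,\boldsymbol\theta)\prec O\}>1-\epsilon .$$

The proof is in Appendix B, and its idea is as follows. Validity on $G$ makes the LMI nonnegative as a quadratic form on sums of functions of at most $r$ parameters. A distribution with bounded density has little mass near the ends of its interval. Because of this, nonnegativity survives, up to a very small error, when functions of $j$ parameters are weighted by $\mathrm e^{aj}$ with $a$ of order $L^{-1/2}$. It follows that the resolvent of the LMI has an approximation in this class of functions with a residual of order $\mathrm e^{-ar}$. Such an approximation can exist only if an eigenvalue rarely crosses zero.

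**Remark 6.** The grid depends only on $p$, $m$, $\epsilon$, and $b$. The conclusion therefore holds simultaneously for all measures that satisfy Assumption 3 with the same $b$. Affinity in $\boldsymbol x$ is not used, so the theorem also certifies candidates for bilinear matrix inequalities. □

**Remark 7.** Suppose in addition that $\mathrm E[1/(1\pm\theta_i)]\le\Lambda$ for all $i$ and both signs. Then $r=\lceil 4\sqrt{2\Lambda}\,L\rceil$ suffices, as is seen by taking $a=(2\Lambda)^{-1/2}$ in Appendix B. For example, the triangular density $1-|\theta_i|$ has $\Lambda=2\ln 2$. □

## 5. Ellipsoid-based algorithm

We now replace the random sampling in the ellipsoid-based algorithm of [15, 20] by a scan of the grid (2). Let $n\ge2$. An ellipsoid $E^{(\ell)}$ is described by its center $\boldsymbol x^{(\ell)}$ and a positive definite matrix $Q^{(\ell)}$ as
$$\{\boldsymbol x:(\boldsymbol x-\boldsymbol x^{(\ell)})^{\mathrm T}(Q^{(\ell)})^{-1}(\boldsymbol x-\boldsymbol x^{(\ell)})<1\}.$$
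Choose $E^{(0)}$ and $0<\mu<\mathrm{vol}\,E^{(0)}$, and put
$$\overline\ell:=\Big\lceil 2(n+1)\ln\frac{\mathrm{vol}\,E^{(0)}}{\mu}\Big\rceil .$$

**Algorithm 8.**

0. Set $\ell:=0$.
1. If $\ell=\overline\ell$, stop without output.
2. Search $G$ for a vertex $\boldsymbol s$ with $\overline\lambda[V(\boldsymbol x^{(\ell)},\boldsymbol s)]\ge0$. If there is none, output $\boldsymbol x^{(\ell)}$ and stop.
3. Compute a subgradient $\boldsymbol d$ of $\overline\lambda[V(\cdot,\boldsymbol s)]$ at $\boldsymbol x^{(\ell)}$. If $\boldsymbol d=\boldsymbol 0$, stop without output. Otherwise, with $Q=Q^{(\ell)}$, set
$$\boldsymbol x^{(\ell+1)}:=\boldsymbol x^{(\ell)}-\frac{Q\boldsymbol d}{(n+1)\sqrt{\boldsymbol d^{\mathrm T}Q\boldsymbol d}},\qquad
Q^{(\ell+1)}:=\frac{n^2}{n^2-1}\Big[Q-\frac{2Q\boldsymbol d\boldsymbol d^{\mathrm T}Q}{(n+1)\boldsymbol d^{\mathrm T}Q\boldsymbol d}\Big].$$
4. Increase $\ell$ by one and return to Step 1. □

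As in [20], we measure complexity by counting eigenvalue computations and updates. The next theorem is proved in Appendix C.

**Theorem 9.** *Under Assumptions 2 and 3, Algorithm 8 has the following properties.*

*(a) It stops after at most $\overline\ell$ updates and $\overline\ell\,(2p)^{2r+1}$ eigenvalue computations.*

*(b) If it gives no output, then $\mathrm{vol}(E^{(0)}\cap S)\le\mu$.*

*(c) If it gives an output, the output is a probabilistic solution.*

For fixed $b$, the bound in (a) is polynomial in $n$ and $\ln(\mathrm{vol}\,E^{(0)}/\mu)$. By (3), it is quasi-polynomial in $p$, $m$, and $1/\epsilon$. Statement (b) is the same as for the randomized algorithm [20, Theorem 21]. Statement (c) has no confidence parameter.

## 6. Optimization

Let $V_\gamma(\boldsymbol x,\boldsymbol\theta)$ depend also on a performance index $\gamma\in\mathbb R$.

**Problem 10.** Find the infimum $\gamma_{\mathrm D}$ of those $\gamma$ for which $V_\gamma\prec O$ has a deterministic solution. □

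Let $\gamma_{\mathrm P}$ be the corresponding infimum for probabilistic solutions. Let $\gamma_G$ be the infimum of $\gamma$ over the pairs $(\boldsymbol x,\gamma)$ such that
$$V_\gamma(\boldsymbol x,\boldsymbol s)\prec O\quad\text{for all }\boldsymbol s\in G,\tag{4}$$
where $G$ is the grid (2).

**Theorem 11.** *Suppose that Assumption 3 holds and that each $V_\gamma$ satisfies Assumption 2. Then every pair satisfying (4) gives a probabilistic solution for its value of $\gamma$, and $\gamma_{\mathrm P}\le\gamma_G\le\gamma_{\mathrm D}$.*

The first assertion and the left inequality follow from Theorem 5. The right inequality follows from $G\subseteq\Theta$. If $V_\gamma$ is jointly affine in $(\boldsymbol x,\gamma)$, then (4) is one explicit semidefinite program of quasi-polynomial size. It provides with certainty the two guarantees of the scenario approach [7]: a small violation probability and a value no worse than the robust optimum.

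## 7. Nonlinear dependence and the role of the density

Products of uncertain factors, as in a series connection of uncertain components, lead to nonlinear dependence of the following kind. The proof is in Appendix D.

**Theorem 12.** *Suppose that Assumption 3 holds. Suppose also that the parameters are partitioned into $g$ groups and that $V(\boldsymbol x,\cdot)$ is affine in each group when the others are fixed. For fixed $g$ and $b$, there is an explicit list of*
$$\exp\mathrm O\big([\ln(2mp/\epsilon)]^{\,3(3/2)^g-2}\big)$$
*vertices such that every $\boldsymbol x$ satisfying the LMI on this list is a probabilistic solution.*

With this list, Theorems 9 and 11 remain valid, with its length in place of $(2p)^{2r+1}$.

To examine further extensions, we isolate a problem without the variable $\boldsymbol x$.

**Problem 13.** A symmetric polynomial matrix $V(\boldsymbol\theta)$ with rational coefficients is given. Distinguish the case (i) $V(\boldsymbol\theta)\prec O$ throughout $\Theta$ from the case (ii) $P\{V(\boldsymbol\theta)\prec O\}\le1/2$. □

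Any algorithm with properties (b) and (c) of Theorem 9 solves this problem: add a dummy variable, set $\epsilon=1/2$, and observe whether there is an output. Under Assumptions 2 and 3 with fixed $b$, Theorem 5 solves it with quasi-polynomially many bit operations. The next theorem, proved in Appendix E, shows what happens if either assumption is dropped.

**Theorem 14.** *There are deterministic polynomial-time reductions as follows.*

*(a) Deciding whether $\det(M_0+\sum_i\theta_iM_i)$ vanishes identically, for given integer matrices $M_i$, reduces to Problem 13 with $V$ quadratic and $P$ uniform on $\Theta$.*

*(b) Distinguishing unsatisfiable Boolean formulas from those satisfied by at least half of all assignments reduces to Problem 13 with $V$ affine and $P$ uniform on the vertices of $\Theta$.*

As far as we know, neither problem has a deterministic quasi-polynomial-time algorithm. Such an algorithm for the first would imply superpolynomial lower bounds for Boolean circuits or arithmetic formulas [14]. Part (a) thus gives a formal reason for the observation in [20] that deterministic methods have difficulty with general nonlinear dependence.

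## 8. Example

Consider quadratic stability of $\dot{\boldsymbol\xi}=A(\boldsymbol\theta)\boldsymbol\xi$, where the entries of the $\nu\times\nu$ matrix $A(\boldsymbol\theta)$ are independent and uniform on given intervals. The variable is a symmetric matrix $Y$, and
$$V=\operatorname{diag}\big(-Y,\;A(\boldsymbol\theta)^{\mathrm T}Y+YA(\boldsymbol\theta)\big).$$
Here $m=2\nu$, $p=\nu^2$, and $b=1/2$.

The relaxation of [4] is guaranteed to succeed if a Lyapunov matrix exists for intervals that are wider by the factor $\pi/2$. The LMI on our grid is feasible whenever one exists for the original intervals. Each of its solutions proves stability with probability greater than $1-\epsilon$, and the grid has $\exp\mathrm O(\ln^{5/2}(2\nu/\epsilon))$ points.

This advantage is asymptotic. For $\nu=100$ and $\epsilon=10^{-3}$, formula (1) gives $r=468$, so the grid cannot be enumerated in practice.

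## 9. Conclusion

For affine dependence on independent, mean-zero parameters with bounded densities, probabilistic solutions can be computed deterministically and without conservatism in quasi-polynomial time. The same is true for dependence that is affine in each of a fixed number of groups. For general quadratic dependence, such a result would require progress on identity testing. It remains open whether an explicit grid of polynomial size exists, and whether our result extends to all multi-affine LMIs of bounded degree.

## A. Proof of Proposition 4

Let $C$ be the convex hull of the $N$ points. If $\boldsymbol\theta\in C$, one of the points, say $\boldsymbol s$, satisfies $\boldsymbol s^{\mathrm T}\boldsymbol\theta\ge\|\boldsymbol\theta\|^2$. Hoeffding's inequality gives
$$P\{\|\boldsymbol\theta\|^2\le p/6\}\le \mathrm e^{-p/18},\qquad P\{\boldsymbol s^{\mathrm T}\boldsymbol\theta\ge p/6\}\le\mathrm e^{-p/72}$$
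for each fixed $\boldsymbol s\in\Theta$. Hence $P(C)<(N+1)\mathrm e^{-p/72}$. For small $t>0$, the open polytope $C+(-t,t)^p$ satisfies the same bound. It is described by finitely many strict linear inequalities, that is, by a diagonal LMI.

## B. Proof of Theorem 5

We adapt several classical ideas. Testing a function against squares of low degree is due to Lasserre [16]. Replacing interval parameters by self-adjoint contractions appears in the dilation theory of the matrix cube [13]. The exponential weight is the device of Combes and Thomas [11], and the approximate inverse is a Galerkin approximation, as used for parametric differential equations [10].

Fix $\boldsymbol x$ and write $-V(\boldsymbol x,\boldsymbol\theta)=A_0+\sum_i\theta_iA_i$. Averaging over $G$ gives $A_0\succ O$. After a congruence transformation we may assume $A_0=I$. Put $X(\boldsymbol\theta):=\sum_i\theta_iA_i$, so that
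$$I+X(\boldsymbol s)\succ O\quad\text{for all }\boldsymbol s\in G.\tag{5}$$
Averaging (5) over the members of $G$ with a prescribed value of $s_i$ gives $I\pm A_i\succ O$. Hence
$$\|X(\boldsymbol\theta)\|\le p\quad\text{for all }\boldsymbol\theta\in\Theta.\tag{6}$$

Define
$$\eta:=\frac{\epsilon}{8bp},\qquad a:=\frac1{\sqrt{2bL}} .$$
Since $b\ge1/2$ and $L>1$, we have $\eta<1$ and $a<1$. Moreover, $\ln(3/\eta)\le L$ and $ar\ge4L$.

Let $\mathcal H_i$ be the real Hilbert space of square-integrable functions of $\theta_i$, and let $1\in\mathcal H_i$ be the constant function. By independence, the space of square-integrable $\mathbb R^m$-valued functions of $\boldsymbol\theta$ is
$$\mathcal H=\mathbb R^m\otimes\mathcal H_1\otimes\cdots\otimes\mathcal H_p.$$
An operator on one factor is regarded as an operator on $\mathcal H$, and operators on different factors commute. Let $E_i$ be the orthogonal projection of $\mathcal H_i$ onto the constants, and let $M_i$ be multiplication by $\theta_i$. Multiplication by $X(\boldsymbol\theta)$ is the operator $X=\sum_iA_iM_i$.

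For $J\subseteq\{1,\dots,p\}$, let $\mathcal H_J$ be the range of $\prod_{i\in J}(I-E_i)\prod_{i\notin J}E_i$. These spaces form an orthogonal decomposition of $\mathcal H$. Put $\mathcal L_j:=\bigoplus_{|J|\le j}\mathcal H_J$. This closed subspace consists of the sums of functions that each depend on at most $j$ parameters. In particular, $X\mathcal L_{r-1}\subseteq\mathcal L_r$.

The first lemma transfers (5) from signs to operators.

**Lemma 15.** *For each $i$, let $T_i$ be a self-adjoint operator on $\mathcal H_i$ with $\|T_i\|\le1$ and $\langle 1,T_i1\rangle=0$. Then*
$$\|\psi\|^2+\sum_i\langle\psi,A_iT_i\psi\rangle\ge0\quad\text{for all }\psi\in\mathcal L_r .$$

*Proof.* For $\sigma=\pm1$, the operator $I+\sigma T_i$ is positive semidefinite, and $(I+\sigma T_i)^{1/2}1$ is a unit vector. Choose an orthogonal operator $U_{i,\sigma}$ on $\mathcal H_i$ that maps this vector to $1$. Then $B_{i,\sigma}:=U_{i,\sigma}(I+\sigma T_i)^{1/2}$ satisfies
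$$B_{i,\sigma}1=1,\qquad B_{i,\sigma}^*B_{i,\sigma}=I+\sigma T_i .$$
For a vertex $\boldsymbol s$, put $B_{\boldsymbol s}:=\prod_iB_{i,s_i}$ and
$$F(\boldsymbol s):=\big\langle B_{\boldsymbol s}\psi,\;(I+X(\boldsymbol s))B_{\boldsymbol s}\psi\big\rangle .$$
Here $X(\boldsymbol s)$ is a constant matrix acting on the factor $\mathbb R^m$. By (5), $F\ge0$ on $G$.

Write $\psi=\sum_{|J|\le r}\psi_J$ with $\psi_J\in\mathcal H_J$. Since $B_{i,\sigma}1=1$, the vector $B_{\boldsymbol s}\psi_J$ depends on $\boldsymbol s$ only through the $s_i$ with $i\in J$. Thus $F$ is a sum of terms that each depend on at most $2r+1$ signs. Its average over all $2^p$ vertices therefore equals its average over $G$, and is nonnegative.

On the other hand,
$$F(\boldsymbol s)=\Big\langle\psi,\Big(I+\sum_is_iA_i\Big)\prod_j(I+s_jT_j)\,\psi\Big\rangle .$$
The average of this expression over all vertices is $\|\psi\|^2+\sum_i\langle\psi,A_iT_i\psi\rangle$. □

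Next define the weights
$$W_i:=E_i+\mathrm e^a(I-E_i),\qquad W:=\prod_iW_i .$$
On $\mathcal H_J$, the operator $W$ is multiplication by $\mathrm e^{a|J|}$. The second lemma uses the bound on the density.

**Lemma 16.** *The self-adjoint part $T_i$ of $W_iM_iW_i^{-1}$ satisfies $\langle1,T_i1\rangle=0$ and $\|T_i\|\le1+\eta$.*

*Proof.* Since $\theta_i$ has mean zero, $E_iM_iE_i=0$. Expanding the product gives
$$T_i=M_i+c\,(M_iE_i+E_iM_i),\qquad c:=\cosh a-1\le a^2 .$$
Hence, for $f\in\mathcal H_i$,
$$\langle f,T_if\rangle=\mathrm E[\theta_if^2]+2c\,\mathrm E[f]\,\mathrm E[\theta_if].$$
This vanishes for $f=1$.

For either sign, the bound on the density gives
$$\mathrm E\Big[\frac1{1+\eta\pm\theta_i}\Big]\le b\ln\frac{2+\eta}{\eta}\le bL=\frac1{2a^2}.$$
By the Cauchy–Schwarz inequality,
$$2c\,\big|\mathrm E[f]\,\mathrm E[\theta_if]\big|\le2a^2(\mathrm E|f|)^2\le\mathrm E[(1+\eta\pm\theta_i)f^2].$$
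Therefore $(1+\eta)\|f\|^2\pm\langle f,T_if\rangle\ge0$. □

The third lemma constructs the approximate resolvent. Put $h:=p\,\mathrm e^{-ar}$.

**Lemma 17.** *Let $\lambda\ge1+2\eta$, and let $\boldsymbol v\in\mathbb R^m$ be a unit vector, regarded as a constant function. There is $\psi\in\mathcal L_r$ such that*
$$\|\psi\|\le\frac1\eta,\qquad\|(\lambda I+X)\psi-\boldsymbol v\|\le\frac h\eta .$$

*Proof.* Let $T_i$ be as in Lemma 16, and apply Lemma 15 to $T_i/(1+\eta)$. Since the $A_i$ are symmetric, every $\phi\in\mathcal L_r$ satisfies
$$\langle\phi,W(\lambda I+X)W^{-1}\phi\rangle=\lambda\|\phi\|^2+\sum_i\langle\phi,A_iT_i\phi\rangle\ge(\lambda-1-\eta)\|\phi\|^2\ge\eta\|\phi\|^2 .$$
Let $\Pi$ be the orthogonal projection onto $\mathcal L_r$. By the Lax–Milgram theorem, there is $\phi\in\mathcal L_r$ with
$$\Pi W(\lambda I+X)W^{-1}\phi=\boldsymbol v,\qquad\|\phi\|\le1/\eta .$$
Put $\psi:=W^{-1}\phi$, so that $\|\psi\|\le1/\eta$. Since $W$ commutes with $\Pi$ and fixes $\boldsymbol v$, we have $\Pi(\lambda I+X)\psi=\boldsymbol v$.

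Let $\psi'$ be the component of $\psi$ in $\bigoplus_{|J|=r}\mathcal H_J$, which is zero if $r>p$. Then $\|\psi'\|\le\mathrm e^{-ar}/\eta$ and $\psi-\psi'\in\mathcal L_{r-1}$. Hence
$$(\lambda I+X)\psi-\boldsymbol v=(I-\Pi)(\lambda I+X)\psi=(I-\Pi)X\psi' .$$
By (6), its norm is at most $p\,\mathrm e^{-ar}/\eta$. □

We now prove the theorem. Fix $\lambda\ge1+2\eta$ and apply Lemma 17 to the $m$ coordinate vectors. Taking the results as columns gives matrix-valued functions $\Psi$ and $\Xi$ such that, almost surely,
$$(\lambda I+X(\boldsymbol\theta))\Psi(\boldsymbol\theta)=I+\Xi(\boldsymbol\theta),$$
and
$$\mathrm E\|\Psi\|_{\mathrm F}^2\le\frac m{\eta^2},\qquad\mathrm E\|\Xi\|_{\mathrm F}^2\le\frac{mh^2}{\eta^2}.$$
Suppose that $X(\boldsymbol\theta)$ has an eigenvalue within distance $h$ of $-\lambda$. Multiplying the identity on the left by the transpose of a corresponding unit eigenvector gives $1\le h\|\Psi(\boldsymbol\theta)\|_{\mathrm F}+\|\Xi(\boldsymbol\theta)\|_{\mathrm F}$. The probability of this event is therefore at most
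$$\mathrm E\big(h\|\Psi\|_{\mathrm F}+\|\Xi\|_{\mathrm F}\big)^2\le\frac{4mh^2}{\eta^2}.$$

The interval $[1+2\eta,p]$, if nonempty, is covered by $\lceil p/(2h)\rceil\le p/h$ intervals $[\lambda-h,\lambda+h]$ with $\lambda\ge1+2\eta$. By (6) and $ar\ge4L$,
$$P\{X(\boldsymbol\theta)\text{ has an eigenvalue}\le-1-2\eta\}\le\frac{4mph}{\eta^2}\le\frac{256\,mb^2p^4}{\epsilon^2}\Big(\frac{\epsilon}{24bmp}\Big)^4<\frac\epsilon2 .\tag{7}$$

It remains to remove the margin $2\eta$. Let $K_0:=\{\boldsymbol\theta\in\mathbb R^p:I+X(\boldsymbol\theta)\succ O\}$, and define
$$K_i:=K_{i-1}+[-2\eta,2\eta]\boldsymbol e_i,\qquad i=1,\dots,p,$$
where $\boldsymbol e_i$ is the $i$th coordinate vector. All these sets are open and convex. If $\boldsymbol\theta\in\Theta$ lies outside the event in (7), then $\boldsymbol\theta/(1+2\eta)\in K_0$, and hence $\boldsymbol\theta\in K_p$. Thus $P(K_p)>1-\epsilon/2$.

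Each line parallel to $\boldsymbol e_i$ meets $K_i\setminus K_{i-1}$ in a set of length at most $4\eta$. By Assumption 3, $P(K_i\setminus K_{i-1})\le4\eta b$. Consequently
$$P(K_0)>1-\frac\epsilon2-4\eta bp=1-\epsilon,$$
which is the claim.

## C. Proof of Theorem 9

(a) Step 2 is executed at most $\overline\ell$ times, and each execution examines at most $(2p)^{2r+1}$ vertices.

(b) In Step 3, every $\boldsymbol x\in S$ satisfies
$$0>\overline\lambda[V(\boldsymbol x,\boldsymbol s)]\ge\overline\lambda[V(\boldsymbol x^{(\ell)},\boldsymbol s)]+\boldsymbol d^{\mathrm T}(\boldsymbol x-\boldsymbol x^{(\ell)})\ge\boldsymbol d^{\mathrm T}(\boldsymbol x-\boldsymbol x^{(\ell)}),$$
because $\boldsymbol s\in\Theta$. If $\boldsymbol d=\boldsymbol0$, then $S$ is empty. Otherwise $E^{(\ell+1)}$ contains the half of $E^{(\ell)}$ on which the last expression is negative. Its volume is at most $\mathrm e^{-1/(2(n+1))}\mathrm{vol}\,E^{(\ell)}$ [6]. After $\overline\ell$ updates, $E^{(0)}\cap S$ is thus contained in an ellipsoid of volume at most $\mu$.

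(c) An output satisfies the LMI on $G$, so Theorem 5 applies.

## D. Proof of Theorem 12

Write $\boldsymbol\theta=(\boldsymbol\theta^1,\dots,\boldsymbol\theta^g)$. Define $G_g,G_{g-1},\dots,G_1$ in this order. The list $G_j$ is the grid (2) for the $j$th group, with accuracy $\epsilon/g$ and matrix size $m\prod_{i>j}|G_i|$. The required list is $G_1\times\cdots\times G_g$.

Suppose that the LMI holds on this list. Let $\mathcal A_j$ be the event that it holds on
$$\{(\boldsymbol\theta^1,\dots,\boldsymbol\theta^j)\}\times G_{j+1}\times\cdots\times G_g.$$
The event $\mathcal A_0$ is certain. Fix values of the first $j-1$ groups for which $\mathcal A_{j-1}$ occurs. Collect the matrices indexed by $G_{j+1}\times\cdots\times G_g$ into one block-diagonal matrix. It is affine in $\boldsymbol\theta^j$ and negative definite on $G_j$. Theorem 5 and independence give $P(\mathcal A_{j-1}\setminus\mathcal A_j)<\epsilon/g$. Hence $P(\mathcal A_g)>1-\epsilon$.

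To bound the size, put $L_0:=\ln(2mp/\epsilon)$. By (3),
$$\ln|G_j|=\mathrm O\Big(L_0\big(L_0+\textstyle\sum_{i>j}\ln|G_i|\big)^{3/2}\Big).$$
Thus the exponent of $L_0$ after $k$ groups obeys $e_0=1$ and $e_{k+1}=1+3e_k/2$. The solution is $e_k=3(3/2)^k-2$.

## E. Proof of Theorem 14

(a) Let the matrices $M_i$ be $k\times k$, and let $f(\boldsymbol\theta)$ be the determinant. By [17], we can construct in polynomial time an acyclic graph with integer affine edge weights whose sum over all paths from source to sink equals $f$. Equivalently, we obtain a strictly upper triangular $t\times t$ integer affine matrix $N(\boldsymbol\theta)$ such that
$$f(\boldsymbol\theta)=\boldsymbol e_1^{\mathrm T}U(\boldsymbol\theta)^{-1}\boldsymbol e_t,\qquad U:=I-N.$$
Let $C$ be one plus the sum of the absolute values of all coefficients of $N$. Then $\|U(\boldsymbol\theta)^{-1}\|\le\Gamma:=tC^t$ on $\Theta$. Put $\omega:=1/(2kp)$ and $\tau:=\omega^{kp}$.

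Let $V(\boldsymbol\theta)$ be the matrix of the following quadratic form in $(\boldsymbol y,z)\in\mathbb R^t\times\mathbb R$:
$$y_1^2-\tau^2z^2-2\Gamma^2\|\boldsymbol w\|^2,\qquad\boldsymbol w:=U(\boldsymbol\theta)\boldsymbol y-z\boldsymbol e_t .$$
It is quadratic in $\boldsymbol\theta$, and its coefficients have polynomial bit length. Note that $y_1=zf(\boldsymbol\theta)+\boldsymbol e_1^{\mathrm T}U^{-1}\boldsymbol w$.

If $f\equiv0$, the form is at most $-\tau^2z^2-\Gamma^2\|\boldsymbol w\|^2$. This is negative unless $(\boldsymbol y,z)=\boldsymbol0$, so case (i) holds.

Suppose that $f\not\equiv0$. The choice $z=1$, $\boldsymbol y=U^{-1}\boldsymbol e_t$ gives the value $f(\boldsymbol\theta)^2-\tau^2$. Hence case (ii) follows once we show $P\{|f|\ge\tau\}\ge1/2$.

We claim that a nonzero integer polynomial in $j$ variables, of degree at most $k$ in each, has absolute value at least $\omega^{kj}$ except with probability at most $jk\omega$. This is clear for $j=0$. For the induction step, apply the claim to the leading coefficient with respect to $\theta_j$. Given the other variables, $\theta_j$ lies within distance $\omega$ of one of the at most $k$ complex roots with probability at most $k\omega$. Factoring the polynomial proves the claim. The case $j=p$ is the required bound.

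(b) Encode truth values by $\pm1$. A formula can be converted in polynomial time to one of logarithmic depth [23]. Barrington's theorem [3] then gives, in polynomial time, indices $i_1,\dots,i_t$ and $5\times5$ permutation matrices $R_j^{\pm}$ with the following property. Put
$$R_j(\boldsymbol\theta):=\frac{1+\theta_{i_j}}2R_j^++\frac{1-\theta_{i_j}}2R_j^- .$$
At a vertex $\boldsymbol s$, the product $R_t(\boldsymbol s)\cdots R_1(\boldsymbol s)$ is the identity if $\boldsymbol s$ satisfies the formula, and is a 5-cycle otherwise.

Let $\boldsymbol 1\in\mathbb R^5$ be the vector of ones. Let $V(\boldsymbol\the)$ be the matrix of the following form in $\boldsymbol y_1,\dots,\boldsymbol y_t\in\mathbb R^5$, where $\boldsymbol y_{t+1}:=\boldsymbol y_1$:
$$\sum_{j=1}^t\big(2\boldsymbol y_{j+1}^{\mathrm T}R_j(\boldsymbol\theta)\boldsymbol y_j-2\|\boldsymbol y_j\|^2\big)-(\boldsymbol 1^{\mathrm T}\boldsymbol y_1)^2 .$$
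This matrix is affine in $\boldsymbol\theta$. At a vertex $\boldsymbol s$, the form equals
$$-\sum_{j=1}^t\|\boldsymbol y_{j+1}-R_j(\boldsymbol s)\boldsymbol y_j\|^2-(\boldsymbol 1^{\mathrm T}\boldsymbol y_1)^2 .$$
It is negative definite exactly when the product of the permutation matrices fixes no nonzero vector orthogonal to $\boldsymbol 1$. This happens exactly when $\boldsymbol s$ does not satisfy the formula.

An unsatisfiable formula therefore gives $V\prec O$ at all vertices, and case (i) follows by convexity. A formula satisfied by at least half of all assignments gives case (ii).
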